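# Sharp Bounds on the Local Speed of the Component-wise EM Algorithm for Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**: The component-wise EM algorithm for mixtures (CEMM) was designed to be faster than EM when EM is slow. We compare the two algorithms near a stationary point, for mixtures of exponential families and arbitrary data. At a nondegenerate local maximum where EM has rate $\rho$, a cycle of CEMM has rate at most $\rho^{4/5}$, whatever the number of components and the order of the updates. The exponent $4/5$ is optimal.

For a fixed order, we also determine the possible gain. When EM has one isolated slow direction, CEMM is faster by a factor which lies, to first order, between $1$ and $4/3$. In general the gain in asymptotic rate is at most of order $P^{\kappa}$, where $P$ is the number of parameters and $\kappa=\frac2\pi\arctan\frac12$. This exponent is optimal too. At a strict saddle point with $\rho$ close to $1$, CEMM escapes at most about $4/3$ times as fast as EM, and it can escape arbitrarily more slowly. Finally, for known components, or for a correct model in the large sample limit, CEMM is guaranteed to be at least as fast as EM in the limit $\rho\uparrow1$ if and only if there are at most nineteen components.

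## 1 Introduction

Finite mixtures are usually fitted with the EM algorithm (Dempster, Laird and Rubin 1977, Redner and Walker 1984), which is simple and monotone but can be very slow. Celeux, Chrétien, Forbes and Mkhadri (2001) proposed to update one component at a time, and to let the sum of the proportions float. Their algorithm, CEMM, was later used in the model selection method of Figueiredo and Jain (2002). They studied its convergence, and found in simulations that it beats EM on hard problems and not on easy ones. They suggested that CEMM gains by leaving saddle points sooner, and left the theory open. They also proposed relaxation and adaptive orders as possible improvements.

The basic question is how much can be gained, or lost, by updating the components sequentially. As far as we know, it has not been answered. Rate matrices for sequential versions of EM were derived by Meng (1994), Fessler and Hero (1994) and Hero and Fessler (1995), and Meng showed by example that the expected ordering of such rates can fail. The classical comparison of sequential and simultaneous linear iterations (Stein and Rosenberg 1948) needs an iteration matrix with nonnegative entries, which is not the case here. Without sign conditions, the general estimates lose a factor of order $\log^2J$ for $J$ blocks, because of triangular truncation (Oswald 1994, Sun and Ye 2021). Recent comparisons in other settings include Pati (2026) and Zhu et al. (2026).

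In this paper we answer the question locally. Let $\rho$ and $r$ be the rates of EM and of a CEMM cycle at a stationary point. Our main result is that
$$r\le\rho^{4/5}$$
at every nondegenerate local maximum. Asymptotically, CEMM therefore never needs more than five cycles to do the work of four EM iterations. We complement this with sharp limits on the gain at maxima and at slow saddle points. All the bounds rest on one observation: the missing information of a mixture is a sum of terms which each involve only two components.

Section 2 recalls the algorithms and Section 3 gives the bounds. Section 4 shows that they cannot be improved. The examples for the exponents $4/5$ and $\kappa$ are Gaussian mixtures with known variance matrices. With free variance matrices, we show that CEMM can be slower than EM and that it can be arbitrarily faster. The longer proofs are in the appendices.

## 2 The EM and CEMM algorithms for mixtures

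We consider a mixture with $J\ge2$ components,
$$g(y|\theta)=\sum_{j=1}^Jp_j\varphi_j(y|\alpha_j),\qquad \varphi_j(y|\alpha_j)=\varphi_j^0(y)\exp\{\alpha_j^{\sf T}\tau_j(y)-\psi_j(\alpha_j)\},$$
where each $\varphi_j$ is a minimal regular exponential family. This covers Gaussian components with free or known variance matrices. We allow $\alpha_j$ to be absent, in which case the component is *known*. We write $\theta_j=(p_j,\alpha_j)$ with $p_j>0$, and $P$ for the dimension of $\theta$. The proportions need not sum to $1$, and $\Theta'$ denotes the set where they do.

Given a sample $y_1,\dots,y_n$, put
$$L(\theta)=\sum_{i=1}^n\log g(y_i|\theta),\qquad \Lambda(\theta)=L(\theta)-n\Big(\sum_jp_j-1\Big),\qquad t_{ij}=\frac{p_j\varphi_j(y_i|\alpha_j)}{g(y_i|\theta)}.$$
The *update of component $j$* is defined by
$$p_j^+=\frac1n\sum_it_{ij},\qquad \nabla\psi_j(\alpha_j^+)=\frac{\sum_it_{ij}\tau_j(y_i)}{\sum_it_{ij}}.\tag{1}$$
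An EM iteration performs the $J$ updates with the same $t_{ij}$. A CEMM *cycle* performs them one after the other, in some order, and refreshes the $t_{ij}$ each time. The two costs are of the same order.

If the proportions of $\theta\in\Theta'$ are multiplied by $c$, then $\Lambda$ becomes $L(\theta)+n(\log c-c+1)$. Hence the stationary points of $\Lambda$ are those of $L$ on $\Theta'$. Let $\theta^*$ be one of them. We call it a *regular maximum* if the Hessian of $L$ on $\Theta'$ is negative definite, and a *strict saddle point* if this Hessian has a positive eigenvalue.

We denote by $\rho$ the spectral radius of the Jacobian of an EM iteration at $\theta^*$. Since EM maps into $\Theta'$, this is the usual rate of EM. We denote by $r$ the same quantity for a CEMM cycle with a fixed order. For $\rho\ne1$, the *speed-up* is
$$s=\frac{1-r}{1-\rho}.$$
When both rates are close to $1$, this is to first order the ratio of the numbers of cycles that EM and CEMM need, asymptotically, to approach a maximum or to leave a saddle point.

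## 3 The speed of CEMM

### 3.1 Linear representation of CEMM

We label the components in the order of their updates. Choose a basis of the span of $1$ and the coordinates of $\tau_j$ which is orthonormal in $L^2(p_j^*\varphi_j(\cdot|\alpha_j^*))$. Let $s_{ij}$ be the vector of its values at $y_i$, viewed as a vector of $\mathbb R^P$ supported on block $j$. With $t_{ij}$ evaluated at $\theta^*$, define
$$M=\frac1n\sum_{i=1}^n\sum_{j>l}t_{ij}t_{il}\,(s_{ij}-s_{il})(s_{ij}-s_{il})^{\sf T}.\tag{2}$$
This is the fraction of missing information. It is a block version of a matrix of factor width two (Boman et al. 2005). We write
$$M=D+B+B^{\sf T},\qquad A=I-M,\qquad S=\tfrac12(B-B^{\sf T}),$$
where $D$ is block diagonal and $B$ is strictly block lower triangular. For a positive semidefinite $K$ we write $\|x\|_K^2=x^*Kx$.

**Proposition 1.** *In suitable coordinates centered at $\theta^*$, the Hessian of $\Lambda/n$ is $-A$, the Jacobian of EM is $M$, and the Jacobian of a CEMM cycle is*
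$$G=(I-B)^{-1}(D+B^{\sf T})=I-(I-B)^{-1}A.$$

**Proof.** Write $p_j\varphi_j=\varphi_j^0\exp(\eta_j^{\sf T}T_j)$ with $T_j=(1,\tau_j)$, and let $\Psi_j(\eta_j)=p_j$ be the integral of this function. Then (1) reads $\nabla\Psi_j(\eta_j^+)=n^{-1}\nabla_jL(\eta)$.

The Hessian of $\Psi_j$ is the Gram matrix of $T_j$ in $L^2(p_j\varphi_j)$. After a linear change of coordinates in each block, it equals $I$ at $\theta^*$, and $T_j(y_i)$ becomes $s_{ij}$. The Hessian of $L/n$ is the average over $i$ of the covariance of $s_{ij}$ when $j$ has law $t_{i\cdot}$, which is (2). The linearized update of component $j$ is therefore $x_j^+=(Mx)_j$, and a cycle solves $x^+=Bx^++(D+B^{\sf T})x$. $\square$

Thus $\rho$ is the largest eigenvalue of $M$. Regular maxima correspond to $\rho<1$ and strict saddle points to $\rho>1$. The next lemma contains what is special about mixtures.

**Lemma 1.** *For every $x\in\mathbb C^P$, we have $|x^*Bx|\le\frac12x^*Dx$. Moreover $0\preceq D\preceq\rho I$, $M\preceq2D$, and*
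$$|y^{\sf T}Sx|\le\tfrac12\|x\|_D\|y\|_D\qquad(x,y\in\mathbb R^P).\tag{3}$$

**Proof.** Put $\sigma_{ij}=s_{ij}^{\sf T}x$. By (2),
$$x^*Bx=-\frac1n\sum_i\sum_{j>l}t_{ij}t_{il}\,\overline{\sigma_{ij}}\,\sigma_{il},\qquad x^*Dx=\frac1n\sum_i\sum_{j>l}t_{ij}t_{il}\big(|\sigma_{ij}|^2+|\sigma_{il}|^2\big).$$
This gives the first claim, and $M\preceq2D$ follows. The blocks of $D$ are principal submatrices of $M$, so $0\preceq D\preceq\rho I$. Applying the first claim to $x+iy$ gives $2|y^{\sf T}Sx|\le\frac12(\|x\|_D^2+\|y\|_D^2)$, and rescaling $x$ and $y$ gives (3). $\square$

We also need the following identities, which are standard for Gauss–Seidel schemes.

**Lemma 2.** *(i) If $x$ is real and $\delta=x-Gx$, then $AGx=(D+B^{\sf T})\delta$ and*
$$x^{\sf T}Ax-(Gx)^{\sf T}A(Gx)=\delta^{\sf T}(I+D)\delta.\tag{4}$$

*(ii) Let $\rho<4$ and $Gx=\lambda x$ with $\|x\|=1$. Put $m=x^*Mx$, $d=x^*Dx$ and $a+ib=x^*Bx$, so that $m=d+2a$. Then*
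$$\lambda=\frac{d+a-ib}{1-a-ib},\qquad 1-|\lambda|^2=\frac{(1-m)(1+d)}{(1-a)^2+b^2}.\tag{5}$$
*If $\rho<1$, then $1-|\lambda|^2\ge|1-\lambda|$ and $1-|\lambda|^2\ge\frac89(1-m)$.*

**Proof.** We have $Ax=(I-B)\delta$. Subtracting $A\delta$ gives the first identity. The left side of (4) is $2\delta^{\sf T}Ax-\delta^{\sf T}A\delta$, and $2I-B-B^{\sf T}-A=I+D$.

For (5), multiply $\lambda(I-B)x=(D+B^{\sf T})x$ by $x^*$. The denominator does not vanish, since $a\le m/4<1$ by Lemma 1. The last two bounds follow from $1-\lambda=(1-m)/(1-a-ib)$, $|1-a-ib|\le1+d/2$ and $d\le1$. $\square$

### 3.2 The largest loss

The main result is stated below and proved in Appendix A.

**Theorem 1.** *Let $\theta^*$ be a regular maximum, and let $\theta^+$ be obtained from $\theta$ by one CEMM cycle in any order. Then, as $\theta\to\theta^*$,*
$$\Lambda(\theta^*)-\Lambda(\theta^+)\le\big(\rho^{8/5}+o(1)\big)\big(\Lambda(\theta^*)-\Lambda(\theta)\big).$$
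*More precisely, $\|Gx\|_A\le\rho^{4/5}\|x\|_A$ for all $x$. In particular $r\le\rho^{4/5}$.*

The corresponding factor for EM is $\rho^2$. Since the bound holds cycle by cycle, the order may be changed at each cycle, randomly or adaptively. Renormalizing the proportions can only increase $\Lambda$, so the gap in $\Lambda$ also bounds the gap in the constrained log-likelihood.

### 3.3 The gain

We first consider the case where EM is slow because of a single direction. Let $v$ be a unit eigenvector of $M$ for $\rho$, and let $\rho_2$ be the second largest eigenvalue, counted with multiplicity. The proof of the next theorem is in Appendix B.

**Theorem 2.** *There are absolute constants $C$ and $\epsilon_0>0$ with the following property. If $\theta^*$ is a regular maximum and $\epsilon=(1-\rho)/(1-\rho_2)\le\epsilon_0$, then for every fixed order*
$$\Big|s-\frac2{1+v^{\sf T}Dv}\Big|\le C\epsilon,\qquad\text{and hence}\qquad 1-C\epsilon\le s\le\frac43+C\epsilon.$$

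With many slow directions, the skew part $S$ can couple them, and the gain is no longer bounded. The mechanism resembles the acceleration of diffusions by a nonreversible drift (Hwang, Hwang-Ma and Sheu 1993). The next theorem, proved in Appendix C, limits this effect.

**Theorem 3.** *Let $\kappa=\frac2\pi\arctan\frac12=0.2951\ldots$. There is an absolute constant $C$ such that $s\le CP^\kappa$ at every regular maximum and for every fixed order.*

A large speed-up concerns the asymptotic rate only. For the first halving of the error, neither the order nor over-relaxation can gain more than a constant factor in the worst case. Here over-relaxation replaces $\theta_j^+$ by $\theta_j+\omega(\theta_j^+-\theta_j)$.

**Proposition 2.** *Let $0<\rho<1$. Run the linearized algorithm from $x^0=v$, updating each component at most once per cycle. The orders and the factors $\omega\in(0,2]$ may be chosen adaptively. After $k$ cycles,*
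$$\|x^k\|_A\ge\Big(1-\sqrt{2k(1-\rho)/\rho}\Big)\|x^0\|_A.$$

**Proof.** An update of block $j$ subtracts $\delta_j=\omega(Ax)_j$. It decreases $\|x\|_A^2$ by $(2/\omega-1)\|\delta_j\|^2+\|\delta_j\|_D^2$. By Lemma 1, a cycle with total displacement $\delta$ decreases it by at least
$$\delta^{\sf T}D\delta\ge\tfrac12\delta^{\sf T}M\delta\ge\tfrac\rho2(v^{\sf T}\delta)^2.$$
These decreases add up to at most $1-\rho$. By Cauchy–Schwarz, $|v^{\sf T}x^k-1|\le\sqrt{2k(1-\rho)/\rho}$. Finally, $\|x^k\|_A\ge\sqrt{1-\rho}\,|v^{\sf T}x^k|$. $\square$

Halving this error thus takes at least $\rho/(8(1-\rho))$ cycles, while EM halves any linearized error in $\lceil\log2/(1-\rho)\rceil$ iterations.

### 3.4 Saddle points

At a strict saddle point, $\rho$ and $r$ are the factors by which the two algorithms expand their most unstable directions.

**Theorem 4.** *At a strict saddle point, $r>1$ for every fixed order. If moreover $\rho<4$, then*
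$$r\le\frac{3\rho}{4-\rho},\qquad\text{that is,}\qquad s\le\frac4{4-\rho}.$$

**Proof.** Put $e(x)=-x^{\sf T}Ax$. There is a constant $C$, depending on $A$, with $e(x)\le C\|Ax\|^2$. Since $\delta=(I-B)^{-1}Ax$, identity (4) gives $e(Gx)\ge(1+c)e(x)$ whenever $e(x)>0$, for some $c>0$. Such an $x$ exists, so $r>1$.

Now let $|\lambda|>1$ in (5). Then $m>1$, and dropping $b$ can only increase $|\lambda|$. Hence
$$|\lambda|\le\frac{d+a}{1-a}=\frac{m+d}{2-m+d}.$$
This is decreasing in $d$, and $d\ge m/2$ by Lemma 1. Therefore $|\lambda|\le3m/(4-m)\le3\rho/(4-\rho)$. $\square$

The saddle points that hold EM for a long time are those with $\rho$ close to $1$. At these points, sequential updating improves the rate of escape by at most about one third.

### 3.5 Correctly specified mixtures

The constant of Theorem 1 improves considerably under the following condition.

**Assumption 1.** *For every $j$, the matrix $n^{-1}\sum_it_{ij}s_{ij}s_{ij}^{\sf T}$ is the identity on block $j$.*

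For known components this holds for every sample, because it is then the stationarity equation. It also holds in the large sample limit of a correct model, where averages over $i$ become integrals against $g(\cdot|\theta^*)$. The proof of the next theorem, given in Appendix D, applies to both cases.

**Theorem 5.** *There is an absolute constant $C$ such that, at a regular maximum satisfying Assumption 1 and for every fixed order,*
$$s\ge\frac{4\pi^2}{4\pi^2+1}-C\sqrt{1-\rho}.$$
*If $J\le19$, then $s\ge1-C\sqrt{1-\rho}$.*

The first constant is $0.9753\ldots$.

## 4 Extremal mixtures

We now show that the bounds are attained, in the limit, by actual likelihoods of finite samples.

**Theorem 6.** *There are stationary points with $\rho$ arbitrarily close to $1$ and the following properties.*

*(i) For Gaussian mixtures with known variance matrices, $s$ can be arbitrarily close to $4/5$ at a regular maximum.*

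*(ii) In the same model, for every $\kappa'<\kappa$ there are $J$ and $c>0$ such that $s\ge cP^{\kappa'}$ at regular maxima with $P$ arbitrarily large. Already for $J=3$, $s$ can be arbitrarily large at a regular maximum and arbitrarily small at a strict saddle point.*

*(iii) For known components and every $J\ge20$, $s$ can be arbitrarily close to a number $s_J<1$ at a regular maximum. Moreover $s_J\to4\pi^2/(4\pi^2+1)$ as $J\to\infty$.*

*(iv) For Gaussian mixtures with free variance matrices, the conclusion of (iii) also holds. With $J=2$, $s$ can be arbitrarily close to $4/3$, both at a regular maximum and at a strict saddle point. With $J$ unrestricted, $s$ can be arbitrarily large at a regular maximum and arbitrarily small at a strict saddle point.*

We first construct matrices, and then mixtures. The definitions of $D$, $B$, $G$, $\rho$, $r$ and $s$ make sense for any positive semidefinite block matrix $M$.

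**Lemma 3.** *Let $0\preceq M_0\preceq I$, and let the columns of $V$ be an orthonormal basis of the nonzero kernel of $A_0=I-M_0$. Put $Z=V^{\sf T}(I-B_0)V$. For $H$ symmetric and invertible, let $M_\gamma=M_0-\gamma VHV^{\sf T}$. Then, as $\gamma\downarrow0$,*
$$s\longrightarrow\frac{\min\{\operatorname{Re}\mu:\mu\text{ an eigenvalue of }Z^{-1}H\}}{\lambda_{\min}(H)}.$$

**Proof.** Clearly $1-\rho=\gamma\lambda_{\min}(H)$ for small $\gamma$. The symmetric part of $Z$ is $\frac12V^{\sf T}(I+D_0)V$, so $Z$ is invertible.

The right and left eigenvectors of $G_0$ for the eigenvalue $1$ are given by $V$ and $V^{\sf T}(I-B_0)$. Their pairing is $Z$, so this eigenvalue is semisimple. Any other eigenvalue has $m<1$, and hence modulus less than $1$ by (5).

The derivative of $G_\gamma V$ at $\gamma=0$ is $-(I-B_0)^{-1}VH$. By first order perturbation theory for a semisimple eigenvalue (Kato 1995, Theorem II.2.3), the eigenvalues near $1$ are $1-\gamma\mu+o(\gamma)$, where $\mu$ runs over the spectrum of $Z^{-1}H$. $\square$

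The next lemma is proved in Appendix E. Direct sums are taken block by block.

**Lemma 4.** *Let $M^\circ$ be symmetric, and suppose that $1$ is not an eigenvalue of $M^\circ$.*

*(a) Suppose that $M^\circ$ has $J\times J$ blocks of size $N$, and that*
$$\Big(\sum_{l\ne j}\|M^\circ_{jl}\|\Big)I\preceq M^\circ_{jj}\preceq d_0I\quad\text{for all }j,\qquad d_0<1.$$
*Then there is a block diagonal $\Delta$, with $0\preceq\Delta\preceq d_0I$, such that $M^\circ\oplus\Delta$ is a limit of matrices (2) at stationary points of Gaussian mixtures with known variance matrices. These mixtures have $N\le P\le C_JN$.*

*(b) Suppose that $M^\circ$ is a $J\times J$ Laplacian, meaning that it has nonpositive off-diagonal entries and zero row sums. Then $M^\circ\oplus0$ is such a limit for Gaussian mixtures with free variance matrices.*

Below, $d_0$ is fixed while $\rho$ and $r$ tend to $1$, so the summand $\Delta$ affects neither of them. Spectral radii are continuous. It is therefore enough to construct matrices that satisfy (a) or (b).

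**Proof of Theorem 6.** Put $\zeta=e^{2\pi i/J}$. We use the identity
$$\sum_{k=0}^{J-1}k\zeta^{ku}=\frac J{\zeta^u-1}=-\frac J2\Big(1+i\cot\frac{\pi u}J\Big),\qquad 1\le u<J.\tag{6}$$

*(i)* Let $K_{jl}=J^{-2}\sum_{k=0}^{J-1}k\zeta^{k(j-l)}$. This Hermitian circulant has eigenvalues $0,1/J,\dots,(J-1)/J$, and its kernel is spanned by $\mathbf 1$. It is a discrete form of the kernel in Hilbert's inequality. By (6),
$$R_J:=1+\sum_l|K_{jl}|=\frac1\pi\log J+O(1).$$
Put $A^0=K/R_J$. Then $I-A^0$ is strictly diagonally dominant, with diagonal less than $1$. For $x=\mathbf1/\sqrt J$,
$$x^*(I-B)x=1-\frac1{2J^2R_J}\sum_{u=1}^{J-1}(J-u)\Big(1+i\cot\frac{\pi u}J\Big)=:h_J-ib_J.$$
We have
$$\sum_{u=1}^{J-1}(J-u)\cot\frac{\pi u}J=\sum_{1\le u<J/2}(J-2u)\cot\frac{\pi u}J=\frac{J^2}\pi\log J+O(J^2).$$
Hence $b_J>0$ for $J\ge3$, and $h_J\to1$ and $b_J\to1/2$ as $J\to\infty$.

Replace each complex entry by the corresponding real $2\times2$ block. The kernel becomes two-dimensional, and $Z$ has eigenvalues $h_J\pm ib_J$. Lemma 3 with $H=I$ gives $s\to h_J/(h_J^2+b_J^2)$, which tends to $4/5$. Lemma 4(a) applies for small $\gamma$.

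*(ii)* Fix $J\ge3$ and write $h=h_J$, $b=b_J$. Take the direct sum of $N$ copies of the previous real matrix. Its kernel $\mathcal K$ has dimension $2N$. The compression of $I-B$ to $\mathcal K$ is $hI+b\Omega$, where $\Omega$ is orthogonal and skew-symmetric.

Let $\beta=\frac2\pi\arctan(b/h)$, let $\Xi$ be the nilpotent shift on $\mathbb R^N$, and put
$$Y=(I-\Xi)^{-\sigma\beta},\qquad\sigma=\pm1.$$
This is a Toeplitz matrix whose eigenvalues all equal $1$. Its symbol $(1-e^{it})^{-\sigma\beta}$ is integrable and has argument at most $\beta\pi/2$ in absolute value. Let $Y_s$ and $Y_a$ be the symmetric and skew parts of $Y$. It follows that $Y_s\succ0$, and that
$$S_0=\frac hbY_s^{-1/2}Y_aY_s^{-1/2}$$
has norm at most $1$. Also, $\mathbf1^{\sf T}Y\mathbf1$ is the coefficient of $z^{N-1}$ in $(1-z)^{-\sigma\beta-2}$, so
$$N^{-1}\mathbf1^{\sf T}Y_s\mathbf1\sim N^{\sigma\beta}/\Gamma(2+\sigma\beta).\tag{7}$$

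All orthogonal skew-symmetric matrices of size $2N$ are orthogonally similar. We may therefore choose an orthonormal basis of $\mathcal K$ in which
$$\Omega=\begin{pmatrix}S_0&-T\\T&-S_0\end{pmatrix},\qquad T=(I+S_0^2)^{1/2}.$$
Let $V$ consist of the first $N$ basis vectors, and let $\Pi$ be the projector onto the span of the others. Put
$$A_0=A^0+\varepsilon\Pi,\qquad H=\sigma hY_s^{-1}.$$
As $\varepsilon\downarrow0$, $Z$ tends to $hI+bS_0=hY_s^{-1/2}YY_s^{-1/2}$. Thus $Z^{-1}H$ tends to a matrix similar to $\sigma Y^{-1}$. Fix $\varepsilon$ so small that its eigenvalues are within $1/2$ of $\sigma$, and that strict block diagonal dominance is preserved.

For $\sigma=1$ and small $\gamma$ we obtain a regular maximum. By Lemma 3 and (7), its speed-up satisfies $\lim_\gamma s\ge\lambda_{\max}(Y_s)/(2h)\ge cN^\beta$. For $\sigma=-1$ we obtain a strict saddle point, with $\lim_\gamma s\le3\lambda_{\min}(Y_s)/(2h)\le CN^{-\beta}$. Now apply Lemma 4(a). We have $\beta>0$ for $J=3$, and $\beta\to\kappa$ as $J\to\infty$.

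*(iii)* Use scalar blocks. Let $V$ span the real and imaginary parts of $(\zeta^j)_j$, and let $\Pi$ project onto the orthogonal complement of $V$ and $\mathbf1$. Put
$$A=J^{-1}\mathbf1\mathbf1^{\sf T}+\varepsilon\Pi+\gamma VV^{\sf T}.\tag{8}$$
By (6), as $\varepsilon\downarrow0$, $Z$ tends to $hI+b\Omega$ with
$$h=1-\frac1{2J},\qquad b=\frac1{2J}\cot\frac\pi J.\tag{9}$$
Letting $\gamma\downarrow0$ and then $\varepsilon\downarrow0$, we get $s\to s_J=h/(h^2+b^2)$. We have $s_J<1$ if and only if $2J\sin^2(\pi/J)<1$, that is, if and only if $J\ge20$. Also $h\to1$ and $b\to1/(2\pi)$ as $J\to\infty$.

To realize (8), put $E=J(\varepsilon\Pi+\gamma VV^{\sf T})^{1/2}$. On the $2J$ points $(k,\pm)$, take the known components $\varphi_j(k,\pm)=(1\pm E_{kj})/(2J)$, and observe each point once. Since $E\mathbf1=0$, the point $p_j=1/J$ is stationary and the model fits exactly. There (2) gives $A=J^{-1}\mathbf1\mathbf1^{\sf T}+J^{-2}E^2$, as required.

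*(iv)* For small $\varepsilon$ and $\gamma$, the matrix $I-A$ from (8) is a Laplacian, so Lemma 4(b) gives the first claim. For the second, take
$$M_0=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad H=\pm1.$$
Then $Z=3/4$, and $M_\gamma$ is a Laplacian.

For the last claim, take $J=3N$ scalar blocks. Let $A^0$ consist of $N$ consecutive diagonal $3\times3$ blocks with all entries $1/3$. On its kernel, $I-B$ compresses to $hI+b\Omega$, with $h$ and $b$ given by (9) for $J=3$. Repeat the construction of (ii) with
$$A_0=A^0+\varepsilon\Pi-3J\varepsilon\big(A^0-J^{-1}\mathbf1\mathbf1^{\sf T}\big).$$
For small $\varepsilon$, the extra term changes neither the kernel nor the limit of $Z$. The rows of $M_\gamma$ sum to zero. For $\gamma$ small enough, its entries between different triples are at most $-3\varepsilon+2\varepsilon$, and its off-diagonal entries within a triple are close to $-1/3$. So $M_\gamma$ is a Laplacian, and Lemma 4(b) applies. $\square$

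## 5 Concluding remarks

Near a regular maximum, component-wise updating is safe: asymptotically it costs at most one quarter more cycles than EM, for any number of components. Its benefit is modest when there is one slow direction. The explanation by saddle points proposed by Celeux et al. (2001) does not hold as a statement about local rates of escape. At slow saddle points the gain is at most about $4/3$, and the loss can be unbounded. Large local gains do exist at maxima, and they require several slow directions.

All our results are local. They do not compare the paths of the two algorithms far from stationary points, and they do not cover degenerate maxima. For Gaussian mixtures with free variance matrices, we do not know the optimal exponents in Theorems 1 and 3. The first lies between $4/5$ and $4\pi^2/(4\pi^2+1)$. Proposition 2 covers over-relaxation with factors up to $2$. It does not cover relaxation by reweighting the Kullback penalty in the proximal form of CEMM.

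## Appendix A. Proof of Theorem 1

If $\rho=0$, then $G=0$. Let $0<\rho<1$, and put
$$W=I+D,\qquad c=\frac{\rho^2(3+2\rho)}{2(1+\rho)(1-\rho^2)}.$$
We first show that
$$\|W^{-1/2}(D+B)u\|^2\le c\,\|u\|_A^2\qquad(u\in\mathbb R^P).\tag{10}$$

Take $\|u\|=1$, and let a tilde denote division by $\rho$. Put $U=I+\tilde D$, $F=I-\tilde M$ and $\beta=u^{\sf T}Fu$. Then
$$0\preceq F\preceq I\preceq U\preceq2I,\qquad\tilde D\preceq\tfrac12U,\qquad\tilde D+\tilde B=\tfrac12U+\big(\tilde S-\tfrac12F\big).$$
By (3),
$$\|U^{-1/2}\tilde Su\|=\sup_{\|y\|_U=1}y^{\sf T}\tilde Su\le\frac1{\sqrt8}.$$
Also $\|U^{-1/2}Fu\|\le\sqrt\beta$. Expanding the square and using $u^{\sf T}\tilde Su=0$, we obtain
$$\|U^{-1/2}(\tilde D+\tilde B)u\|^2\le\frac12-\frac\beta2+\Big(\frac1{\sqrt8}+\frac{\sqrt\beta}2\Big)^2=\frac58-\frac\beta4+\sqrt{\frac\beta8}.$$
With $\tau=(1-\rho)/(1+\rho)$, we have $\sqrt{\beta/8}\le\tau/8+\beta/(4\tau)$. The right side is therefore at most
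$$\frac{3+2\rho}{4(1+\rho)}+\frac{\rho\beta}{2(1-\rho)}\le\frac{3+2\rho}{4(1-\rho^2)}\,(1-\rho+\rho\beta).$$
Now $\|u\|_A^2=1-\rho+\rho\beta$, and $W^{-1}\preceq\frac2{1+\rho}U^{-1}$. Multiplying by $2\rho^2/(1+\rho)$ gives (10).

Let $\delta=x-Gx$. By Lemma 2(i) and (10),
$$\|Gx\|_A^2=\delta^{\sf T}(D+B)Gx\le\sqrt c\,\|\delta\|_W\|Gx\|_A.$$
By (4), this gives $\|Gx\|_A^2\le c\,(\|x\|_A^2-\|Gx\|_A^2)$. Hence
$$\|Gx\|_A^2\le\frac c{1+c}\|x\|_A^2=\frac{\rho^2(3+2\rho)}{2+2\rho+\rho^2}\|x\|_A^2.$$
By concavity, $\rho^{2/5}\le(3+2\rho)/5$. Therefore
$$\rho^{2/5}(3+2\rho)\le\frac{(3+2\rho)^2}5=2+2\rho+\rho^2-\frac{(1-\rho)^2}5,$$
and $\|Gx\|_A^2\le\rho^{8/5}\|x\|_A^2$.

Finally, $\Lambda(\theta^*)-\Lambda(\theta)=\frac n2\|x\|_A^2+O(\|x\|^3)$, and a cycle maps $x$ to $Gx+O(\|x\|^2)$. There are finitely many orders, so the $o(1)$ term is uniform over them. $\square$

## Appendix B. Proof of Theorem 2

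Put
$$X=A^{-1/2}(I-B)A^{-1/2},\qquad\text{where}\quad I-B=\tfrac12(I+D+A)-S.\tag{11}$$
The matrix $G$ is similar to $I-X^{-1}$. By Lemma 1, $\|I-B\|\le2$.

Let $\gamma=1-\rho$, and note that $\gamma\le\epsilon$. The matrix $\sqrt\gamma A^{-1/2}$ fixes $v$ and has norm $\sqrt\epsilon$ on $v^\perp$. In the decomposition $\mathbb Rv\oplus v^\perp$, the first entry of $\gamma X$ is
$$z=\tfrac12(1+v^{\sf T}Dv+\gamma)\ge\tfrac12.$$
Its off-diagonal blocks have norm at most $2\sqrt\epsilon$, and its last block has norm at most $2\epsilon$.

Taking a Schur complement, every eigenvalue $\xi$ of $\gamma X$ with $|\xi|>2\epsilon$ satisfies
$$|\xi-z|\,(|\xi|-2\epsilon)\le4\epsilon.$$
For small $\epsilon$, all eigenvalues are therefore within $O(\epsilon)$ of $0$ or of $z$. This remains true while the off-diagonal blocks are scaled down to zero. So exactly one eigenvalue is near $z$, and it is real.

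This eigenvalue gives the positive eigenvalue $1-\gamma/(z+O(\epsilon))$ of $G$. Every other eigenvalue $\lambda$ of $G$ satisfies $|1-\lambda|\ge c\gamma/\epsilon$. By Lemma 2(ii), $1-|\lambda|\ge c\gamma/(2\epsilon)$, which exceeds $3\gamma$ for small $\epsilon$. Hence $s=1/z+O(\epsilon)$. Lemma 1 gives $\rho/2\le v^{\sf T}Dv\le\rho$, which proves the second assertion. $\square$

## Appendix C. Proof of Theorem 3

Let $\vartheta=\arctan\frac12$ and $\mathcal S=\{z:|\arg z|\le\vartheta\}\cup\{0\}$, so that $\kappa=2\vartheta/\pi$. The next lemma is a quantitative form of the Phragmén–Lindelöf argument used in completeness theorems for sectorial operators (Gohberg and Krein 1969).

**Lemma 5.** *If the numerical range of an invertible $P\times P$ matrix $X$ lies in $\mathcal S$, then $\|X\|$ is at most $60e^4P^\kappa$ times the spectral radius of $X$.*

**Proof.** Normalize the spectral radius to $1$, and put $F(z)=(I-zX)^{-1}$. We use two bounds on $F$.

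First, $\pm\operatorname{Im}X\preceq\frac12\operatorname{Re}X$. So the trace norm satisfies $\|X\|_1\le\frac32\operatorname{tr}\operatorname{Re}X\le\frac32P$. The norm of $\det(I-zX)F(z)$ is a product of $P-1$ singular values of $I-zX$, and is at most $e^{|z|\|X\|_1}$. For $|z|\le\frac12$ we have $|\det(I-zX)|\ge2^{-P}$, and hence
$$\|F(z)\|\le e^{2P}.$$
Second, the condition on the numerical range gives
$$\|F(z)\|\le|z|/\operatorname{dist}(z,\mathcal S)\qquad(z\notin\mathcal S).$$

Let $a=P^{-\kappa}/4$, and consider
$$\Phi(w)=\frac{a\sin\vartheta}{w+a}\,F(w-a),\qquad w\in\mathcal S,\quad|w|\le\tfrac12.$$
On this domain $|w-a|\le\frac12$, so $\Phi$ is analytic and $\|\Phi\|\le e^{2P}$. On the two straight sides, $\operatorname{dist}(w-a,\mathcal S)\ge a\sin\vartheta$ and $|w-a|\le|w+a|$. So $\|\Phi\|\le1$ there.

The map $w\mapsto w'=(2w)^{1/\kappa}$ sends the domain onto the right half of the unit disc. The harmonic measure of the arc at $w'$ is at most $\frac4\pi\arctan|w'|\le2|w'|$. Since $\log\|\Phi\|$ is subharmonic, for $|w|\le2a$ we obtain
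$$\log\|\Phi(w)\|\le4P(4a)^{1/\kappa}=4.$$
This part of the domain contains the disc $|w-a|\le a\sin\vartheta$. Thus $\|F(z)\|\le3e^4/\sin\vartheta$ for $|z|\le a\sin\vartheta$. Cauchy's estimate and $\sin^2\vartheta=1/5$ give $\|X\|=\|F'(0)\|\le60e^4P^\kappa$. $\square$

Now let $X$ be as in (11). By Lemma 1 and $D\preceq I$, for every complex $x$,
$$|\operatorname{Im}x^*(I-B)x|\le\tfrac12x^*Dx\le\tfrac14x^*(I+D)x\le\tfrac12\operatorname{Re}x^*(I-B)x.$$
So the numerical range of $X$ lies in $\mathcal S$. Moreover, $\|X\|\ge v^{\sf T}Xv\ge1/(2(1-\rho))$. By Lemma 5, $G$ has an eigenvalue $\lambda$ with $|1-\lambda|\le120e^4P^\kappa(1-\rho)$. Since $1-r\le|1-\lambda|$, the theorem follows. $\square$

## Appendix D. Proof of Theorem 5

We use the notation of Lemma 2(ii). Write $\mathbb E$ for the average over $i$, and drop this index. Put $\sigma_j=s_{ij}^{\sf T}x$ and $\mu=\sum_jt_j\sigma_j$. Assumption 1 gives $\mathbb E\sum_jt_j|\sigma_j|^2=1$. Hence
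$$1-m=\mathbb E|\mu|^2,\qquad1-d=\mathbb E\sum_j|t_j\sigma_j|^2,\qquad b=-\mathbb E\operatorname{Im}\sum_{j>l}\overline{t_j\sigma_j}\,t_l\sigma_l.$$

The complex numbers $w_j=t_j(\sigma_j-\mu)$ sum to zero, so they are the sides of a closed polygon. Let $\ell=\sum_j|w_j|$ be its perimeter, and put
$$k=\mathbb E\ell^2,\qquad q=\mathbb E\sum_j|w_j|^2,\qquad b'=-\mathbb E\operatorname{Im}\sum_{j>l}\overline{w_j}w_l.$$
Cauchy–Schwarz gives $k\le m\le1$ and $q\ge k/J$. No side exceeds $\ell/2$, so $q\le\frac12$. Since $\sum_j|t_j\sigma_j-w_j|=|\mu|$, both $|1-d-q|$ and $|b-b'|$ are at most
$$\mathbb E\big(2\ell|\mu|+|\mu|^2\big)\le3\sqrt{1-m}.$$
With $h=1-q/2\in[\frac34,1]$, formula (5) becomes
$$1-|\lambda|^2=2(1-m)\Big(\frac h{h^2+b'^2}+O(\sqrt{1-m})\Big),\tag{12}$$
with an absolute implied constant.

Up to sign, $b'$ is twice the mean signed area of the polygon. A closed $J$-gon of perimeter $\ell$, simple or not, has signed area at most $\ell^2\cot(\pi/J)/(4J)$ in absolute value (Fan, Taussky and Todd 1955). Therefore
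$$|b'|\le\frac k{2J}\cot\frac\pi J\le\frac1{2\pi}.$$
It follows that
$$\frac h{h^2+b'^2}\ge\frac1{1+b'^2}\ge\frac{4\pi^2}{4\pi^2+1}.$$
If $J\le19$, then $\cot^2(\pi/J)\le2J-1$. Since $k/(2J)\le1-h\le\frac14$, we get
$$b'^2\le\frac k{2J}\Big(1-\frac1{2J}\Big)\le h(1-h).$$
This means that $h/(h^2+b'^2)\ge1$.

We always have $1-m\ge1-\rho$. If $1-m\le3(1-\rho)$, we apply (12). Otherwise Lemma 2(ii) gives $1-|\lambda|^2\ge\frac83(1-\rho)$. In both cases the claims follow from $1-r\ge(1-r^2)/2$. $\square$

## Appendix E. Proof of Lemma 4

*Decomposition into edges.* An *edge* $e$ consists of two distinct blocks $j_e$ and $l_e$, two unit vectors $u_e,u_e'\in\mathbb R^{N'}$, and a weight $c_e>0$. Its matrix is $c_ez_ez_e^{\sf T}$, where $z_e$ equals $u_e$ in block $j_e$, equals $-u_e'$ in block $l_e$, and vanishes elsewhere.

In case (b), $M^\circ$ is a sum of such matrices, with $N'=1$ and $u_e=u_e'=1$.

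In case (a), the singular value decomposition of each $-M^\circ_{jl}$, for $j<l$, gives at most $N$ edges that reproduce this block. They contribute at most $\|M^\circ_{jl}\|I$ to each of the two diagonal blocks. What remains in block $j$ is thus $\sum_{k\le N}c_ku_ku_k^{\sf T}$, with $0\le c_k\le d_0$.

Enlarge all blocks to size $N'=2N$. Represent the $k$th remaining term by two edges of weight $c_k/2$. They join $u_k$ in block $j$ to plus and minus the $(N+k)$th basis vector in block $j+1$ modulo $J$. The cross terms cancel. The sum of all the edges is $M^\circ\oplus\Delta$, with $\Delta$ diagonal and $0\preceq\Delta\preceq d_0I$. The number $E$ of edges is $O(J^2N)$.

*The mixture.* We work in $\mathbb R^\nu=\mathbb R^{N'}\oplus\mathbb R^E\oplus\mathbb R^J$, with bases $(f_e)$ and $(g_k)$ of the last two summands. Fix $0<\varepsilon\le1$ and let $R$ be large. Let $\Gamma_j$ be the identity on $\mathbb R^{N'}$, and put
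$$\Gamma_jf_e=\begin{cases}u_e+\varepsilon f_e,&j=j_e,\\u_e'+\varepsilon f_e,&j=l_e,\\2f_e,&\text{otherwise},\end{cases}\qquad\Gamma_jg_k=\begin{cases}g_k,&k=j,\\Rg_k,&k\ne j.\end{cases}$$
These matrices are invertible, and the ratios of their determinants do not depend on $R$. At $\theta^*$, component $j$ has proportion $1/J$, mean $0$ and variance matrix $(\Gamma_j^{\sf T}\Gamma_j)^{-1}$. In case (a) we have $P=J(1+\nu)$, which lies between $N$ and $C_JN$.

With $u=\Gamma_jy$, the orthonormal statistics of component $j$ are $\sqrt J\,(1,u)$ in case (a). In case (b) they are
$$\sqrt J\,\big(1,\;u,\;(uu^{\sf T}-I)/\sqrt2\big),$$
with the Frobenius inner product on the last entry.

*The data.* We first allow real weights, and use two kinds of points.

- For each edge, put total weight $w_e$ equally on the two points $\pm Rf_e$. There $\|\Gamma_jy\|^2$ equals $R^2(1+\varepsilon^2)$ for the two ends of $e$, and $4R^2$ for the other components. As $R\to\infty$, the product $t_{j_e}t_{l_e}$ tends to some $\pi_e>0$, and the other $t_j$ are $O(e^{-R^2})$. Choose $w_e=c_e/(J\pi_eR^2)$ in case (a), and $w_e=2c_e/(J\pi_eR^4)$ in case (b).

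- For each $j$, put total weight $m_j$ equally on the points $\Gamma_j^{-1}Q_j\xi$, for $\xi\in\{-1,1\}^\nu$. Here $Q_j$ is symmetric and close to $I$, with $Q_j=I$ in case (a). At these points $\|\Gamma_jy\|=O(1)$, and $\|\Gamma_ly\|\ge R/2$ for $l\ne j$. So $t_l=O(e^{-R^2/8})$ for $l\ne j$.

The stationarity equations for the means hold by symmetry. Those for the proportions read
$$m_j+o(1)=1/J,$$
and in case (b) those for the variance matrices read
$$m_jQ_j^2+o(1)=I/J.$$
The error terms are continuous, and uniformly small for $(m_j,Q_j)$ near $(1/J,I)$. The map $(m,Q)\mapsto(m,mQ^2)$ is a local diffeomorphism there. By Brouwer's theorem, the equations have a solution for large $R$. Summing the equations for the proportions shows that the total weight is $1$.

*The limit.* All the statistics grow at most polynomially in $R$. So, as $R\to\infty$, the only terms of (2) that survive are those of the pairs $(j_e,l_e)$ at the points $\pm Rf_e$, and within them only the statistics of highest degree. Letting $\varepsilon\to0$ afterwards, they tend to the edge matrices. In case (a) these sit in the coordinates of the means. In case (b) they sit in the first diagonal entry of the quadratic statistic.

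Thus $M$ tends to the required matrix, padded with zeros. In particular $I-M$ is eventually invertible. For fixed $R$ and $\varepsilon$, the implicit function theorem then lets us replace the weights by nearby rational weights of sum $1$, with an arbitrarily small change in $\theta^*$ and in $M$. Rational weights define a finite sample. $\square$
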